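\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\eps}{\epsilon}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\diag}{diag}

\title{On the Complexity of Squared-Variable Formulations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The substitution $x=v\odot v$ allows a problem with nonnegativity constraints to be handed to an unconstrained solver. We study what this costs when the objective is nonconvex and has a Lipschitz gradient, with variables and partial derivatives bounded on a sublevel set. Projected gradient finds an $\eps$-approximate KKT point of such a problem in $O(\eps^{-2})$ steps. We show that, in high dimension, every deterministic method that builds its iterates from the span of the gradients of the reformulated objective needs $\Omega(\eps^{-7/2})$ steps. We also give a method of this type that attains the bound up to logarithmic factors, with no assumption on second derivatives. The two bounds match when the entries of the starting point are at least a fixed power of $\eps$ and the iterates stay within a distance polynomial in $1/\eps$. Under the same conditions, Newton-type methods that apply arbitrary functions of the Hessian to vectors in their span need $\Omega(\eps^{-3})$ iterations, and first-order methods that also use Gaussian random directions need $\Omega(\eps^{-5/2})$.
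\end{abstract}

\section{Introduction}

Let $f:\R^n_+\to\R$ be smooth and possibly nonconvex. We are concerned with the problem
\begin{equation}\tag{BC}\label{bc}
\min_x\ f(x)\quad\text{s.t.}\quad x\ge0
\end{equation}
and with its reformulation by direct square substitution,
\begin{equation}\tag{DSS}\label{dss}
\min_v\ F(v):=f(v\odot v).
\end{equation}
The attraction of \eqref{dss} is that any unconstrained solver can be applied to it. Since $\nabla F(v)=2v\odot\nabla f(v\odot v)$, however, a negative partial derivative of $f$ is almost invisible to the solver when the corresponding entry of $v$ is small.

Second-order conditions restore the missing information. This is classical for squared slack variables \cite[Section~3.3.2]{Ber}, and it has been developed for the simplex in \cite{LMY} and for general parametrizations in \cite{LKB}. Ding and Wright \cite{DW} prove that points satisfying second-order necessary (2N) conditions for \eqref{dss} correspond exactly to weak 2N points of \eqref{bc}. They give an approximate version for general inequality constraints and deduce an $O(\eps^{-7})$ complexity bound for a squared-slack approach. In their experiments, squared-variable methods are often competitive with standard ones. Their work raises the question of whether anything is lost, in terms of complexity, by eliminating the constraints in this way.

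The approach through 2N points suggests a large loss. To certify $\nabla f\ge-\eps$, it needs $\nabla^2F\succeq-O(\eps)I$. Accelerated methods \cite{CDHS18,ROW} reach this accuracy in $\tilde O(\eps^{-7/2})$ gradient evaluations and Hessian-vector products, using randomization and a Lipschitz Hessian. With only a Lipschitz gradient these guarantees are unavailable; see \cite{GS} for hardness results. On the other hand, a 2N point is more than is needed, and these upper bounds do not exclude a solver that exploits the structure of $F$ to match the $O(\eps^{-2})$ bound of projected gradient. For convex $f$, gradient flow and gradient descent on \eqref{dss} do retain the usual rates $O(1/t)$ and $O(1/k)$ \cite{CMV,BMV}.

\subsection*{Motivation, Outline, Contributions}

The question requires a restriction on the solver, since a method that takes entrywise square roots can simply undo the substitution. We use the standard span condition. It holds for gradient descent, momentum methods, nonlinear conjugate gradient, and BFGS or L-BFGS initialized with a multiple of the identity. It excludes methods that act on individual coordinates, such as the diagonally scaled method tested in \cite[Section~5.1]{DW}.

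Section~\ref{sec:main} states the assumptions and results. The main conclusion is that the optimal exponent for deterministic first-order span methods on \eqref{dss} is $7/2$, compared with $2$ for projected gradient on \eqref{bc}. Section~\ref{sec:upper} proves the upper bound, using a momentum scheme that controls its energy at a fixed steplength for any function with Lipschitz gradient. Section~\ref{sec:lower} proves the matching lower bound, together with a bound of $\Omega(\eps^{-3})$ for Newton-type methods. Section~\ref{sec:rand} proves a bound of $\Omega(\eps^{-5/2})$ for randomized methods, so random perturbations do not close the gap with projected gradient.

\subsection*{Notation}

We write $\odot$ for the entrywise product, $\|\cdot\|$ for the Euclidean or operator norm, $\mathbf 1$ for a vector of ones, and $e_1$ for the first coordinate vector. Following \cite{DW}, we abbreviate ``first-order (KKT) point'' by ``1P.'' The letters $c,C$ and the symbols $O,\Omega$ refer to positive absolute constants, and $\tilde O$ also hides logarithmic factors.

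\section{Setting and main results}\label{sec:main}

We normalize the Lipschitz constant and the initial optimality gap to $1$.

\begin{definition}[Problem class]
Let $B\ge1$ and $\theta\in(0,1]$. The class $\cP(B,\theta)$ consists of the pairs $(f,v^0)$, in any dimension, for which the following hold with $x^0=v^0\odot v^0$:
\begin{itemize}
\item[(i)] $\nabla f$ is $1$-Lipschitz on $\R^n_+$, and $f(x^0)-\inf_{x\ge0}f(x)\le1$;
\item[(ii)] $\|x\|_\infty\le B$ and $\|\nabla f(x)\|_\infty\le B$ whenever $x\ge0$ and $f(x)\le f(x^0)+1$;
\item[(iii)] $v^0\ge\theta\mathbf 1$.
\end{itemize}
\end{definition}

A condition like (iii) is necessary for deterministic methods, because gradient steps never change a zero entry of $v$.

\begin{definition}[Approximate 1P]
A point $x\ge0$ is an \emph{$\eps$-1P} of \eqref{bc} if
\[
\nabla f(x)\ge-\eps\mathbf 1\qquad\text{and}\qquad\|x\odot\nabla f(x)\|\le\eps .
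\]
\end{definition}

These are the first-order conditions of \cite[Definition~3.4]{DW}, with multiplier $\nabla f(x)$ and with the coefficients $a_i$ there set to zero.

Projected gradient provides the benchmark. The step $x^+=\max(x-\nabla f(x),0)$ decreases $f$ by at least $\frac12\|\min(x,\nabla f(x))\|^2$. By (ii), an iterate with $\|\min(x,\nabla f(x))\|\le\eps/B$ is an $\eps$-1P. Thus $2B^2\eps^{-2}$ steps suffice.

\begin{definition}[Span methods]\label{def:span}
A \emph{span method of radius $\Theta$} generates points $v^k\in v^0+\cS_k$ with $\|v^k-v^0\|\le\Theta$, where $\cS_0=\{0\}$. The method is
\begin{itemize}
\item \emph{first-order} if $\cS_{k+1}=\cS_k+\spn\{\nabla F(v^k)\}$;
\item \emph{Newton-type} if $\cS_{k+1}$ is the smallest subspace that contains $\cS_k$ and $\nabla F(v^k)$ and is invariant under $\nabla^2F(v^k)$;
\item \emph{randomized} if $\cS_{k+1}=\cS_k+\spn\{\nabla F(v^k),\xi_{k+1}\}$, for independent standard Gaussian vectors $\xi_1,\xi_2,\dots$.
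\end{itemize}
The choice of $v^k$ is otherwise arbitrary. In particular, function values are free.
\end{definition}

A Newton-type iteration may apply any function of the current Hessian to a vector in the span, for example by solving regularized Newton systems exactly. It may not introduce an eigenvector from outside the indicated subspace.

\begin{theorem}\label{th:upper}
Let $\eps\in(0,1]$ and $\Lambda=\log(2B/(\theta\eps))$. There is a deterministic first-order span method, with parameters depending only on $B,\theta,\eps$, that for every $(f,v^0)\in\cP(B,\theta)$ returns $v$ such that $v\odot v$ is an $\eps$-1P. It uses
\[
O\big(B^{5/2}\eps^{-7/2}\Lambda^3\big)
\]
evaluations of $\nabla F$ and $O(\Lambda)$ times as many evaluations of $F$. Its radius is $O(B^2\eps^{-3}\Lambda^2)$.
\end{theorem}

\begin{theorem}\label{th:lower}
There are absolute constants $B_0,c,\eps_0>0$ such that for all $\eps\in(0,\eps_0]$ and $\Theta\ge1$, some $(f,v^0)\in\cP(B_0,\eps^3/\Theta)$ has the following properties.
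\begin{itemize}
\item[(a)] For every first-order span method of radius $\Theta$, no $v^k\odot v^k$ with $k<c\,\eps^{-7/2}$ is an $\eps$-1P.
\item[(b)] For every Newton-type span method of radius $\Theta$, no $v^k\odot v^k$ with $k<c\,\eps^{-3}$ is an $\eps$-1P. The function $F$ is infinitely differentiable near these iterates.
\end{itemize}
\end{theorem}

Take, for example, $\Theta=\eps^{-4}$ and $\theta=\eps^7$. For small $\eps$, the two theorems place the optimal complexity of first-order span methods between $\Omega(\eps^{-7/2})$ and $O(\eps^{-7/2}\log^3(1/\eps))$.

\begin{theorem}\label{th:rand}
There are absolute constants $B_0,c,\eps_0>0$ such that for all $\eps\in(0,\eps_0]$ and $\Theta\ge1$, some $(f,v^0)\in\cP(B_0,\eps)$ has the following property. For every randomized span method of radius $\Theta$, with probability at least $0.99$, no $v^k\odot v^k$ with $k<c\,\eps^{-5/2}$ is an $\eps$-1P.
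\end{theorem}

The dimension of the instances in Theorems~\ref{th:lower} and~\ref{th:rand} depends on $\eps$ and $\Theta$.

\section{An accelerated method}\label{sec:upper}

If $\partial_if\le-\eps$, undamped momentum enlarges $v_i$ by a constant factor every $O(\eps^{-1/2})$ steps. The difficulty is to keep the other components under control for that long, when $F$ is nonconvex and has only a Lipschitz gradient.

As in \cite{JNJ}, we track the sum of the objective and a kinetic energy, and show that the iterates either make progress or stay close together. Choosing the gradient so that energy is controlled is the idea behind discrete-gradient integrators \cite{MQR}. We do it with a true gradient, at a point selected by an approximate form of Flett's mean value theorem \cite{Flett}. Bisection has been used in a related way to stabilize momentum in \cite{HSS}.

\subsection{The method}

Set $\ell=26B$. Suppose that $F(\bar v)\le F(v^0)+1$. On the unit ball around $\bar v$ we have $\|v\|_\infty\le2\sqrt B$. Hence $v\mapsto\nabla f(v\odot v)$ is $4\sqrt B$-Lipschitz there, and its entries are at most $5B$ in magnitude. It follows that
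\begin{equation}\label{eq:lip}
\nabla F\text{ and }v\mapsto\nabla f(v\odot v)\text{ are $\ell$-Lipschitz on this ball.}
\end{equation}

Let $a=1/(6\ell)$ and $\kappa=\sqrt{a\eps}$. Let $J$ be the smallest integer $J\ge10$ with
\begin{equation}\label{eq:J}
e^{\kappa J/8}>\frac{2^{17}\ell^3J^3}{\kappa\theta\eps^3}.
\end{equation}
Then $1/\kappa\le J=O(\Lambda/\kappa)$. Define
\[
d=\frac{\eps}{16\ell J},\qquad\eta=\ell d^2,\qquad\sigma=\frac{\eta}{J+1},\qquad\nu=\frac{d\eta}{16}.
\]

\paragraph{Line search}
Given $u$ and $p$, let $m(t)=(F(u+tp)-F(u))/t$ for $t>0$. Start with $\alpha=0$ and $t=1$. Repeat the following $\lceil\log_2(2J+2)\rceil$ times: compute $t'=(\alpha+t)/2$, set $\alpha\leftarrow t'$ if $m(t')<m(t)$, and set $t\leftarrow t'$ otherwise. Return $t$.

\paragraph{A run from $u_0$}
Set $p_0=0$ and $b_0=\sigma$. For $j=0,1,\dots,J$, do the following.
\begin{enumerate}
\item If $F(u_j)\le F(u_0)-\eta$, return $u_j$.
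\item If $\|\nabla F(u_j)\|\ge2\ell d$, return $u_j-2d\,\nabla F(u_j)/\|\nabla F(u_j)\|$.
\item If $j=J$, report failure.
\item Obtain $t$ from the line search for $(u_j,p_j)$, and set $y_j=u_j+tp_j$ and $\gamma=\nabla F(y_j)$.
\item If $a\|\gamma\|^2\le b_j$, take the \emph{long step}
\[
u_{j+1}=u_j+p_j,\qquad p_{j+1}=p_j-a\gamma,\qquad b_{j+1}=\max(\sigma,b_j/2).
\]
Otherwise take the \emph{short step}
\[
u_{j+1}=y_j-\gamma/\ell,\qquad p_{j+1}=p_j-at\gamma,\qquad b_{j+1}=2b_j .
\]
\end{enumerate}
The scalar $b_j$ records energy that short steps have dissipated and long steps may spend.

\paragraph{Outer loop}
Start at $v=v^0$. Perform a run from $v$ and, if it fails, a run from $v'=v+\nu(v^0-v)$. If either run returns a point, replace $v$ by that point and repeat. If both fail, output $v$.

\subsection{Analysis}

\begin{lemma}\label{lem:energy}
Suppose that $F(u_0)\le F(v^0)+\eta/2$. Then $F(u_j)\le F(u_0)+\eta$ throughout the run, and any returned point has value at most $F(u_0)-\eta$. Whenever step 3 is reached, $\|p_j\|\le d$ and $b_j\le2\eta$. Every step satisfies $\|u_{j+1}-u_j\|\le4d$.
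\end{lemma}

\begin{proof}
We prove by induction that
\begin{equation}\label{eq:energy}
\mathcal E_j:=F(u_j)+\frac{\|p_j\|^2}{2a}+b_j\le F(u_0)+(j+1)\sigma .
\end{equation}
This is clear for $j=0$. If it holds for $j\le J$, then $F(u_j)\le F(u_0)+\eta$, so \eqref{eq:lip} applies around $u_j$. In particular, the move in step 2 decreases $F$ by at least $4\ell d^2-2\ell d^2=2\eta$.

If step 3 is reached, then $\|p_j\|^2/(2a)+b_j\le2\eta$, which gives $\|p_j\|\le d$. Thus $\|\gamma\|\le3\ell d$, and either step has length at most $4d$.

The line search maintains $m(t)\ge m(1)$, and either $\alpha=0$ or $m(\alpha)<m(t)$. Therefore
\[
F(u_j+tp_j)-F(u_j+\alpha p_j)\ge(t-\alpha)m(t).
\]
At termination, $\ell\|p_j\|^2(t-\alpha)\le\sigma/2$. The mean value theorem now gives
\[
m(1)\le m(t)\le\gamma^Tp_j+\sigma/2 .
\]
For a long step, it follows that
\[
\mathcal E_{j+1}-\mathcal E_j=m(1)-\gamma^Tp_j+\frac a2\|\gamma\|^2+b_{j+1}-b_j\le\frac\sigma2+b_{j+1}-\frac{b_j}2\le\sigma .
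\]
For a short step, using $b_j<a\|\gamma\|^2$ and $3a/2\le1/(2\ell)$, we have
\[
\mathcal E_{j+1}-\mathcal E_j\le t\,m(t)-\frac{\|\gamma\|^2}{2\ell}-t\gamma^Tp_j+\frac a2\|\gamma\|^2+b_j\le\frac\sigma2 .
\]
This proves \eqref{eq:energy} for $j+1$.
\end{proof}

\begin{lemma}\label{lem:grow}
Suppose that a run as in Lemma~\ref{lem:energy} fails, and that $\partial_if(y_j\odot y_j)\le-\eps/2$ for all $j<J$. Then $|(u_0)_i|<\nu\theta/2$.
\end{lemma}

\begin{proof}
If there are $k$ long steps, then $\sigma2^{J-2k}\le b_J\le2(J+1)\sigma$. Since $J\ge10$, we obtain $k\ge J/4$.

Let $\mu_j$ and $\pi_j$ be the $i$th entries of $u_j$ and $p_j$, with a common sign chosen so that $\mu_0\ge0$. With the same sign, $-\gamma_i\ge\eps(\mu_j+t\pi_j)$ as long as $\mu_j,\pi_j\ge0$. By induction, both sequences are nonnegative and nondecreasing. A long step gives $\mu_{j+1}=\mu_j+\pi_j$ and $\pi_{j+1}\ge\pi_j+\kappa^2\mu_j$, so it multiplies $\kappa\mu_j+\pi_j$ by at least $1+\kappa$. Hence
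\[
e^{\kappa J/8}\kappa\mu_0\le\kappa\mu_J+\pi_J\le\sqrt B+1\le\ell .
\]
Since $\nu=\eps^3/(2^{16}\ell^2J^3)$, the claim follows from \eqref{eq:J}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:upper}]
We claim that each replacement of $v$ decreases $F$ by at least $\eta/2$ and moves $v$ by at most $1$. Suppose that this has held so far. Then there have been at most $2/\eta$ replacements, so $\|v-v^0\|\le2/\eta$ and $\|v'-v\|\le d/8$. If the first run fails, then $\|\nabla F(v)\|<2\ell d$, and \eqref{eq:lip} gives $F(v')\le F(v)+\eta/2$. Lemma~\ref{lem:energy} therefore applies to both runs and proves the claim.

The method thus stops after $O(J/\eta)=O(\ell J^3/\eps^2)$ gradient evaluations, and its radius is at most $2/\eta+1$. These are the stated bounds. Each line search uses $O(\Lambda)$ function values, and all points satisfy the span condition.

Let $v$ be the output and $x=v\odot v$. Since $J\ge1/\kappa\ge\sqrt B$,
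\[
\|x\odot\nabla f(x)\|\le\tfrac12\sqrt B\,\|\nabla F(v)\|\le\sqrt B\,\ell d\le\eps .
\]
Suppose that $\partial_if(x)<-\eps$ for some $i$. All points $y_j$ of the last two runs lie within $4Jd=\eps/(4\ell)$ of $v$. By \eqref{eq:lip}, Lemma~\ref{lem:grow} applies to both runs and gives $|v_i|,|v_i'|<\nu\theta/2$. This contradicts $v_i'-(1-\nu)v_i=\nu v_i^0\ge\nu\theta$.
\end{proof}

\section{Lower bounds for deterministic methods}\label{sec:lower}

The construction uses the tridiagonal quadratic of \cite[Section~2.1]{Nes} and the technique of revealing variables one at a time from \cite{CDHS20}. We first build a function $G$ out of about $\eps^{-3}$ blocks. Each block has a direction of curvature about $-\eps$, which takes about $\eps^{-1/2}$ gradients to isolate and releases very little objective value. We then attach to each block a small variable of \eqref{dss} that a span method can move only in proportion to that direction. The negative curvature of $G$ becomes a negative partial derivative of $f$.

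A single chain of blocks does not suffice. If $\eps^{-3}$ partial derivatives could equal $-\eps$ at once, $f$ could be decreased by order $\eps^{-1}$. We therefore group the blocks into levels and charge a fixed cost for each level that is active.

\subsection{The chain function}

Let $\rho>0$ be small. Set
\[
L=\lceil1/\rho\rceil,\qquad N=\lfloor\rho^{-2}\rfloor,\qquad M=2\lfloor c_0\rho^{-1/2}\rfloor,
\]
where the absolute constant $c_0\le1/2$ is chosen below. Fix nondecreasing $C^\infty$ functions $\chi,\bar\chi,\phi$ such that
\begin{itemize}
\item $\chi=0$ on $(-\infty,1/2]$ and $\chi=1$ on $[2/3,\infty)$;
\item $\bar\chi=0$ on $(-\infty,2/3]$ and $\bar\chi=1$ on $[3/4,\infty)$;
\item $\phi(u)=u$ for $u\le2$, $\phi'\le1$, and $\phi$ is constant on $[4,\infty)$.
\end{itemize}
Put $\Phi(U)=10\phi(U/10)$, so that $\Phi\le40$ and $\Phi'(U)=1$ for $U\le20$.

Let $q=\mathbf 1/\sqrt M\in\R^M$, and let $A$ be the symmetric matrix with $y^TAy=\sum_{j<M}(y_j-y_{j+1})^2$. It is tridiagonal, $Aq=0$, and its other eigenvalues $4\sin^2(\pi j/(2M))$, $1\le j<M$, lie in $[4/M^2,4]$. By the Cauchy--Schwarz inequality,
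\begin{equation}\label{eq:half}
(q^Ty)^2\le\tfrac12\|y\|^2\quad\text{if $y$ is supported on the first $M/2$ coordinates.}
\end{equation}

There are $L$ levels. Each consists of $N$ \emph{small} blocks followed by one \emph{large} block, and the blocks are ordered level by level. Block $b$ has a variable $y_b\in\R^M$ with initial value $y_b^0=\rho e_1$. Let $r_b=\rho$ for a small block and $r_b=1$ for a large one, and define
\[
z_b=q^Ty_b,\qquad u_b=\|y_b\|^2,\qquad t_b=\frac{z_b^2}{r_b^2+u_b},\qquad s_b=\chi(t_b),\qquad o_b=\bar\chi(t_b).
\]
As $t_b$ increases, $s_b$ switches the next block on, and then $o_b$ switches block $b$ off. Let $s_b^-$ be the value of $s$ for the preceding block of the same level, with $s_b^-=1$ for the first block of a level. Set
\[
E_b=(y_b-y_b^0)^TA(y_b-y_b^0),\qquad W_b=(1-o_b)\big[u_b-(1-s_b^-)\rho^2\phi(u_b/\rho^2)\big].
\]

For level $l$, let $U_l$ be the sum of $W_b$ over its small blocks. Let $V_l$ and $\sigma_l$ be the values of $W_b$ and $s_b$ for its large block. With $\sigma_0=\sigma_{L+1}=1$, define
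\begin{equation}\label{eq:G}
G(y)=\sum_bE_b+\sum_{l=1}^L\big(w_lR_l-C_1\rho V_l\big),\qquad w_l=\sigma_{l-1}(1-\sigma_l),\qquad R_l=C_3-\rho\Phi(U_l).
\end{equation}
Here $C_1=1+40\|\chi'\|_\infty$, and the constant $C_3\ge40$ is chosen below.

The second sum in \eqref{eq:G} is a function of the quantities $z_b^2$ and $u_b$. For such functions, let $D_b=\partial/\partial(z_b^2)+\partial/\partial u_b$, and let $g_b$ be the result of applying $D_b$ to that sum. Since $Aq=0$,
\begin{equation}\label{eq:q}
q^T\nabla_{y_b}G=2g_bz_b .
\end{equation}
For a block $b$ in level $l$, we have
\begin{equation}\label{eq:g}
g_b=\begin{cases}-\rho w_l\Phi'(U_l)D_bU_l-C_1\rho D_bV_l&\text{if $b$ is small},\\ h_l-C_1\rho D_bV_l&\text{if $b$ is large},\end{cases}
\end{equation}
where $h_l=(D_b\sigma_l)\,[(1-\sigma_{l+1})R_{l+1}-\sigma_{l-1}R_l]$ and $R_{L+1}=0$. Moreover, $D_bt_b=(1-t_b)/(r_b^2+u_b)>0$. If $b'$ precedes $b$ in the same level, then
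\begin{equation}\label{eq:DW}
\begin{aligned}
D_bW_b&=(1-o_b)\big[1-(1-s_b^-)\phi'(u_b/\rho^2)\big]-\bar\chi'(t_b)(D_bt_b)\big[u_b-(1-s_b^-)\rho^2\phi(u_b/\rho^2)\big],\\
D_{b'}W_b&=(1-o_b)\rho^2\phi(u_b/\rho^2)\,\chi'(t_{b'})\,D_{b'}t_{b'}\ \ge\ 0 .
\end{aligned}
\end{equation}
The first formula also holds for the first block of a level.

\subsection{Properties of the chain}

Call a function \emph{regular} if its derivatives of order $k=0,1,2$ have norm $O(1)$, and \emph{$\rho$-regular} if they have norm $O(\rho^{-k})$. We use two elementary facts repeatedly. First, a sum of functions with Hessians of norm $O(1)$ has Hessian of norm $O(1)$, provided that each variable occurs in $O(1)$ summands. Second, a nonnegative function $U$ on a Euclidean space with $\|\nabla^2U\|\le C$ satisfies $\|\nabla U\|^2\le2CU$.

Let $\zeta_b$ be the component of $y_b-y_b^0$ orthogonal to $q$.

\begin{lemma}\label{lem:reg}
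The following hold, with constants independent of $c_0$ and $C_3$.
\begin{itemize}
\item[(a)] $0\le W_b\le11r_b^2+8\|\zeta_b\|^2$ and $\|\nabla^2W_b\|=O(1)$.
\item[(b)] The functions in \eqref{eq:DW} are $\rho$-regular.
\item[(c)] The functions $\sigma_l$, $D_b\sigma_l$, $\Phi(U_l)$, and $\Phi'(U_l)$ are regular.
\end{itemize}
\end{lemma}

\begin{proof}
We have $0\le W_b\le(1-o_b)u_b$. If $o_b<1$, then $t_b<3/4$, and so
\[
u_b\le3r_b^2+4\|y_b-z_bq\|^2\le3r_b^2+8\rho^2+8\|\zeta_b\|^2 .
\]
This gives the first claim in (a).

Each of the functions
\[
\frac{(q^TY)^2}{1+\|Y\|^2},\qquad\frac1{1+\|Y\|^2},\qquad\phi(\|Y\|^2),\qquad\phi'(\|Y\|^2)
\]
has $k$th derivative $O((1+\|Y\|)^{-k})$ for $k\le2$, uniformly in $M$. Products and smooth compositions preserve this property. Taking $Y=y_b/r_b$, we see that $(1-o_b)u_b$ has Hessian $O(1)$. The rest of $W_b$ is $\rho^2$ times a $\rho$-regular function, which completes (a). The same observations, with $Y=y_b/r_b$ and $Y=y_b/\rho$, give (b) and the claims about $\sigma_l$.

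By the two facts above, $\|\nabla^2U_l\|=O(1)$ and $\|\nabla U_l\|^2=O(U_l)$. Since $\Phi$ is constant on $[40,\infty)$, the rest of (c) follows.
\end{proof}

By the lemma and its proof, the gradient of $w_l\Phi(U_l)+C_1V_l$ with respect to the small blocks of level $l$ has norm at most an absolute constant $C_2$. Choose $c_0$ so that
\begin{equation}\label{eq:M}
8/M^2\ge(C_2+1)\rho\qquad\text{and}\qquad2C_1\rho M^2\le1 .
\end{equation}

\begin{lemma}\label{lem:chain}
Suppose that $t_b<1/2$ and that all blocks after $b$ have their initial values. Then $\nabla G$ vanishes on all blocks after $b$, and $\nabla_{y_b}G\in\spn\{y_b,A(y_b-y_b^0)\}$.
\end{lemma}

\begin{proof}
Near the given point, $s$ and $o$ vanish for block $b$ and all later blocks. Thus $G$ depends on $y_b$ only through $E_b$ and $u_b$. Let $b'$ be a later block, and note that $\nabla E_{b'}=0$ at the point. If $b'$ is the first block of a level $l$, then $\sigma_{l-1}$ vanishes nearby, and so does $w_l$. Otherwise $s_{b'}^-=0$ and $u_{b'}<2\rho^2$ nearby, so $W_{b'}$ vanishes there.
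\end{proof}

\begin{lemma}\label{lem:witness}
If the last block has $t_b\le2/3$, then either $g_{b'}\le-\rho$ for some block $b'$, or $\|\nabla G\|\ge\rho$.
\end{lemma}

\begin{proof}
Let $l$ be the first level whose large block $b$ has $t_b\le2/3$. Then $\sigma_{l-1}=1$ and $o_b=\bar\chi'(t_b)=0$.

Suppose that $s_b^-=1$ or $u_b\ge4\rho^2$. Then $D_bV_l=1$ by \eqref{eq:DW}. Also
\[
h_l\le\|\chi'\|_\infty(C_3-R_l)\le40\|\chi'\|_\infty\,\rho .
\]
Hence $g_b\le-\rho$.

Otherwise $s_b^-<1$ and $u_b<4\rho^2$. The second inequality gives $\sigma_l=0$ and $w_l=1$. The first shows that some small block of level $l$ has $t\le2/3$; let $b'$ be the first such block. Then $s_{b'}^-=1$, so \eqref{eq:DW} gives $D_{b'}U_l\ge1$ and $D_{b'}V_l\ge0$. If $U_l\le20$, we conclude from \eqref{eq:g} that $g_{b'}\le-\rho$.

If $U_l>20$, then Lemma~\ref{lem:reg}(a) and $N\rho^2\le1$ show that the squared norms of the vectors $\zeta$ in the small blocks of level $l$ sum to more than $1$. On these blocks, the gradient of the first sum in \eqref{eq:G} has norm at least $8/M^2$, and that of the second has norm at most $C_2\rho$. By \eqref{eq:M}, $\|\nabla G\|\ge\rho$.
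\end{proof}

\subsection{Embedding the chain in a bound-constrained problem}

Let $\beta=\eps/(\Theta+2)$. Fix a compactly supported $C^\infty$ function $\omega$ with $\omega(z)=z^2$ on $[-1,1]$. Introduce a scalar variable $x_b$ for each block, and put
\[
\delta_b=x_b-\omega(\beta z_b),\qquad\psi_b=\rho\tanh(\delta_b/\rho).
\]
Let $\tau_l=\tanh\delta_b$, where $b$ is the large block of level $l$. Define
\[
S_l=\rho\sum_b(D_bU_l)\psi_b,\qquad S_l'=\rho\sum_b(D_bV_l)\psi_b,
\]
and
\[
H=G+\sum_{l=1}^L\big(-w_l\Phi'(U_l)S_l-C_1S_l'+h_l\tau_l+C_4\tau_l^2\big).
\]
By \eqref{eq:g}, at a point where every $\delta_b$ vanishes we have
\begin{equation}\label{eq:H}
\nabla H=\nabla G+\sum_bg_b\nabla\delta_b .
\end{equation}

\begin{lemma}\label{lem:H}
For suitable absolute constants $C_3$ and $C_4$,
\[
H\ge-C,\qquad\|\nabla^2H\|\le C,\qquad\|\nabla H\|_\infty\le C(1+\|y-y^0\|_\infty).
\]
\end{lemma}

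\begin{proof}
The function $\psi_b/\rho$ is $\rho$-regular. By Lemma~\ref{lem:reg}(b), every summand of $S_l$ or $S_l'$ therefore has value $O(\rho^2)$, gradient $O(\rho)$, and Hessian $O(1)$. Each involves at most three consecutive blocks. There are at most $\rho^{-2}$ nonzero summands in $S_l$ and two in $S_l'$. Hence both sums are regular, and $S_l'=O(\rho^2)$. Choose $C_3$ so that $R_l-|S_l|\ge1$.

Apart from the $E_b$ and $\rho V_l$, all terms of $H$ are now seen to be regular, and each involves at most three consecutive levels. This gives the Hessian bound. It also gives the gradient bound, because $\|\nabla E_b\|_\infty\le8\|y-y^0\|_\infty$ and $\rho\|\nabla V_l\|=O(\rho(1+\sqrt M\|y\|_\infty))$.

For the lower bound, apply the second elementary fact to $\chi$ and $1-\chi$ to obtain $(\chi')^2\le C\chi(1-\chi)$. Consequently
\[
h_l^2\le C\sigma_l(1-\sigma_l)(1-\sigma_{l+1}+\sigma_{l-1})\le C(w_{l+1}+w_l),
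\]
where $w_{L+1}=0$. For $C_4$ large enough,
\[
\sum_l(h_l\tau_l+C_4\tau_l^2)\ge-\sum_l\frac{h_l^2}{4C_4}\ge-\sum_lw_l .
\]
This is offset by $\sum_lw_l(R_l-\Phi'(U_l)S_l)\ge\sum_lw_l$. Finally, for the large block $b$ of level $l$, Lemma~\ref{lem:reg}(a) and \eqref{eq:M} give $E_b-C_1\rho V_l\ge-11C_1\rho$. Thus $H\ge-O(L\rho)=-O(1)$.
\end{proof}

It remains to represent $y$ by nonnegative variables. Let $P=\lceil4(\Theta+1)^2\rceil$. Let $\Pi$ be the isometry that replaces each coordinate by $P$ copies divided by $\sqrt P$. Let $K$ be block diagonal with blocks $(I-\beta^2qq^T)^{1/2}$, and note that $K^{-1}$ has norm at most $2$ in both the Euclidean and maximum norms. Fix a compactly supported $C^\infty$ function $\varpi$ with $\varpi(x)=\sqrt x-1$ on $[1/4,9/4]$.

The variables of the problem are $x=(\bar x,(x_b)_b)$. With $\varpi$ applied entrywise, define
\[
\tilde f(x)=H\big(y^0+K^{-1}\Pi^T\varpi(\bar x),\,(x_b)_b\big)+\sum_i\max(x_i-3,0)^2,\qquad v^0=\big(\mathbf 1,(\beta\rho/\sqrt M)_b\big).
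\]

The argument $y$ of $H$ satisfies $\|y-y^0\|_\infty=O(\sqrt P)$, so Lemma~\ref{lem:H} gives $\|\Pi K^{-1}\nabla_yH\|_\infty=O(1)$. The derivatives $\partial H/\partial x_b$ are also $O(1)$, since they come from regular terms. By the chain rule, the first term of $\tilde f$ has partial derivatives and Hessian of size $O(1)$. In addition, $\tilde f\ge-C$ and $\tilde f(x^0)=G(y^0)\le C_3$.

For a large absolute constant $C_5$, the function $f=\tilde f/C_5$ therefore satisfies (i) of the problem class. The last term of $\tilde f$ ensures (ii), with an absolute constant $B_0$. We set $\rho=9C_5\eps$. For small $\eps$, every entry of $v^0$ is then at least $\eps^3/\Theta$.

\begin{proof}[Proof of Theorem~\ref{th:lower}]
Define the linear isometry $\iota(y)=(\Pi Ky,(\beta q^Ty_b)_b)$. Consider $v=v^0+\iota(y-y^0)$ with $\|y-y^0\|<\Theta+1$, and let $x=v\odot v$. The entries of $v$ corresponding to $\bar x$ lie in $(1/2,3/2)$, and the others are $v_b=\beta z_b\in[-\eps,\eps]$. Thus the first argument of $H$ is $y$, every $\delta_b$ vanishes, and $F$ is $C^\infty$ near $v$. From \eqref{eq:H} and \eqref{eq:q},
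\[
\frac{\partial H}{\partial x_b}=g_b,\qquad\nabla_yH=\nabla G-(2\beta^2g_bz_bq)_b=K^2\nabla G .
\]
Using \eqref{eq:q} again, we obtain the key identity
\begin{equation}\label{eq:key}
C_5\nabla F(v)=\big(\Pi K\nabla G,\ (2\beta z_bg_b)_b\big)=\iota(\nabla G(y)).
\end{equation}
Differentiating gives $C_5\nabla^2F(v)\,\iota=\iota\,\nabla^2G(y)$. By induction, a first-order or Newton-type span method for $F$ is therefore the image of a method of the same type for $G$, started at $y^0$.

Suppose that the last block of $y$ has $t\le2/3$. By Lemma~\ref{lem:witness} and \eqref{eq:key}, either $\partial f/\partial x_b\le-\rho/C_5<-\eps$ for some $b$, or
\[
\|x\odot\nabla f(x)\|\ge\frac{\|K\nabla G\|}{4C_5}\ge\frac{\rho}{8C_5}>\eps .
\]
In either case $x$ is not an $\eps$-1P.

Number the blocks $1,\dots,T$, where $T=L(N+1)\ge\rho^{-3}$. For (a), write $k=(b-1)M/2+j$ with $0\le j<M/2$. Let $\mathcal V_k$ be the space of vectors that vanish on all blocks after $b$ and whose $b$th block is supported on its first $j+1$ coordinates. These spaces are nested. If $y\in y^0+\mathcal V_k$, then $t_b<1/2$ by \eqref{eq:half}. Since $A$ is tridiagonal, Lemma~\ref{lem:chain} gives $\nabla G(y)\in\mathcal V_{k+1}$, where $\mathcal V_{TM/2}$ is the whole space. Hence the $k$th iterate lies in $y^0+\mathcal V_k$, and its last block has $t<1/2$ for all $k<TM/2$. As $TM/2=\Omega(\eps^{-7/2})$, this proves (a).

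For (b), let $\mathcal W_k$ be the space of vectors supported on the first $k$ blocks. If $k<T$ and $y\in y^0+\mathcal W_k$, then Lemma~\ref{lem:chain} applies with $b=k+1$ at all nearby points of $y^0+\mathcal W_{k+1}$. Thus $\mathcal W_{k+1}$ contains $\nabla G(y)$ and is invariant under $\nabla^2G(y)$. The $k$th iterate therefore lies in $y^0+\mathcal W_k$, and its last block keeps its initial value for all $k<T$.
\end{proof}

\begin{remark}
Differentiating the inclusion $\nabla G(y^0+\mathcal V_k)\subset\mathcal V_{k+1}$ shows that (a) remains valid if each step may also multiply $\nabla^2F(v^k)$ by vectors in $\cS_k$. It thus applies to deterministic Newton-CG methods, when inner iterations are counted.
\end{remark}

\section{A lower bound for randomized methods}\label{sec:rand}

A random vector leaves the invariant subspace in \eqref{eq:key}, so we need a different instance. We use a single chain of about $\eps^{-2}$ blocks, in which $z_b$ is itself a variable of \eqref{dss}. The nonzero eigenvalues of $A$ are given high multiplicity, so that random vectors do not help to isolate $z_b$. The functions $\chi,\bar\chi,\phi$ are as before.

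\subsection{The instance}

Let $N=\lceil\rho^{-2}\rceil$, $M=2\lfloor(80\rho)^{-1/2}\rfloor$, and $T=NM/2$. Let $a_1,\dots,a_{M-1}$ be the nonzero eigenvalues of $A$. The entries of the corresponding unit eigenvectors are cosines multiplied by $\sqrt{2/M}$. Applying \eqref{eq:half} to $p(A)e_1$ therefore gives
\begin{equation}\label{eq:poly}
p(0)^2\le2\sum_{j=1}^{M-1}p(a_j)^2\quad\text{for every polynomial $p$ of degree less than $M/2$.}
\end{equation}

Each of the $N$ blocks now has the form $y_b=(z_b,\zeta_b)\in\R\times(\R^P)^{M-1}$, where $P$ is chosen below. Put $e=\mathbf 1/\sqrt P\in\R^P$ and
\[
\bar A=\diag(0,a_1I_P,\dots,a_{M-1}I_P),\qquad y^0=(z^0,\zeta^0)=\sqrt{\rho/M}\,(1,e,\dots,e),
\]
so that $\|y^0\|^2=\rho$. Define
\[
u_b=\|y_b\|^2,\qquad E_b=(y_b-y^0)^T\bar A(y_b-y^0),\qquad t_b=\frac{z_b^2}{\rho+z_b^2+4\|\zeta_b\|^2},
\]
with $s_b=\chi(t_b)$, $o_b=\bar\chi(t_b)$, and $s_0=1$. Fix a smooth convex function $\Psi$ that vanishes on $(-\infty,1]$ and has slope $1$ on $[2,\infty)$. Let
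\begin{multline*}
H=\sum_{b=1}^N\Big\{E_b+(1-s_{b-1})\rho^2\big[4-\phi(E_b/\rho^2)\big]\\
-\rho(1-o_b)\big[u_b-(1-s_{b-1})\rho\,\phi(u_b/\rho)\big]+\Psi(u_b)\Big\}.
\end{multline*}

To obtain $\tilde f$, substitute a nonnegative variable $x_b$ for $z_b^2$. For each entry $\zeta_i$ of each $\zeta_b$, substitute $\zeta_i^0+\varpi(x_i)$, where now
\[
\varpi(x)=\sqrt x-1\quad(x\ge1/4),\qquad\varpi(x)=x-3/4\quad(x<1/4).
\]
Finally add $P_0$ auxiliary variables, each of which contributes $\max(x_i-3,0)^2$ to $\tilde f$. The starting point has $v_b^0=z^0$ and all other entries equal to $1$.

We check membership in the problem class. Write $X=x_b/\rho$ and $Z=\zeta_b/\sqrt\rho$. A derivative of $t_b$ of order $i$ in $X$ and $j$ in $Z$ is $O((1+X+\|Z\|^2)^{-i-j/2})$. It follows that $\rho(1-o_b)u_b$ has Hessian $O(1)$ in $(x_b,\zeta_b)$. The same is true of $E_b$ and $\Psi(u_b)$, and the remaining terms are $\rho^2$ times $\rho$-regular functions. The partial derivatives of $H$ with respect to $x_b$, $\|\zeta_b\|^2$, and $E_b$ are $O(1)$, so $\partial H/\partial\zeta_i=O(1+\sqrt{x_i})$. The chain rule now shows that $\nabla\tilde f$ is $O(1)$-Lipschitz and has entries $O(1+x_i)$.

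If $o_b<1$, then $u_b\le3\rho+13\|\zeta_b\|^2\le29\rho+7M^2E_b$. Hence $H\ge-29N\rho^2+\sum_b\Psi(u_b)$, while the initial value is at most $4N\rho^2$. Consequently $f=\tilde f/C_6$ satisfies (i) and (ii) for absolute constants $C_6$ and $B_0$. We set $\rho=11C_6\eps$. Then $z^0\ge\eps$ for small $\eps$, so $(f,v^0)\in\cP(B_0,\eps)$.

\begin{lemma}\label{lem:witness2}
If $t_N\le2/3$, then $x$ is not an $\eps$-1P of $f$.
\end{lemma}

\begin{proof}
Let $b$ be the first block with $t_b\le2/3$, so that $s_{b-1}=1$ and $o_b=\bar\chi'(t_b)=0$. The next summand of $H$, if there is one, is nonincreasing in $s_b$. If $u_b\le1$, we therefore have $\partial\tilde f/\partial x_b\le-\rho$, which proves the claim.

Suppose that $u_b>1$. From $z_b^2\le2\rho+8\|\zeta_b\|^2$ we get $\|\zeta_b\|^2\ge u_b/10$. Since $|y_b^T\nabla_{y_b}t_b|\le2$ and $M^2\le1/(20\rho)$,
\[
y_b^T\nabla_{y_b}H\ge y_b^T\bar Ay_b-(y^0)^T\bar Ay^0-2\rho u_b-O(\rho^2)\ge\Big(\frac2{5M^2}-7\rho\Big)u_b\ge\rho u_b .
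\]
The left side equals $2x_b\,\partial\tilde f/\partial x_b+\sum_i\zeta_i\,\partial_i\tilde f/\varpi'(x_i)$, where the sum is over the entries of $\zeta_b$.

Assume that $x$ is an $\eps$-1P. The first term is then at most $2C_6\eps$. The terms with $x_i\ge1/4$ sum to at most $4C_6\eps\|\zeta_b\|$. If $x_i<1/4$, then $\zeta_i<-1/4$, so the $i$th term is at most $4C_6\eps\zeta_i^2$. The total is at most $10C_6\eps u_b<\rho u_b$, a contradiction.
\end{proof}

\subsection{Proof of Theorem~\ref{th:rand}}

Consider the vectors $\xi_1,\dots,\xi_T$. In a given block, write $\xi_k^{(0)}\in\R$ for the component along $z_b$, and $\xi_k^{(j)}\in\R^P$ for the component belonging to $a_j$. We require three properties.
\begin{itemize}
\item[(1)] For each block and each $j\ge1$, there is $\lambda_j\in\R^P$ with $\|\lambda_j\|^2\le2$, $\lambda_j^Te=1$, and $\lambda_j^T\xi_k^{(j)}=\xi_k^{(0)}$ for all $k$.
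\item[(2)] For each block and each $j\ge1$, every vector of norm at most $\Theta$ in $\spn\{e,\xi_1^{(j)},\dots,\xi_T^{(j)}\}$ has maximum norm less than $1/2$.
\item[(3)] If the auxiliary part of a linear combination of $\xi_1,\dots,\xi_T$ has norm at most $\Theta$, then that part has maximum norm less than $1/2$, and the remaining part has norm at most $\rho/4$.
\end{itemize}

As $P\to\infty$, the Gram matrix of $e$ and the vectors $\xi_k^{(j)}/\sqrt P$ tends to the identity in probability, and their maximum norms tend to zero. Thus (2) holds with probability tending to one. So does (1), because the least-norm solution of the equations for $\lambda_j$ has norm tending to $1$. For fixed $P$, the same reasoning gives (3) as $P_0\to\infty$. Choose $P$ and then $P_0$ so that all three properties hold with probability at least $0.99$, and assume that they do.

For each block, let $\mathcal K_m$ be the space of vectors $\sum_{k=0}^Tp_k(\bar A)\xi_k$ with $\deg p_k\le m$. Here the $\xi_k$ are restricted to the block, and $\xi_0=y^0$. Suppose that $y_b$ has this form with $m<M/2$, and let $p=\sum_k\xi_k^{(0)}p_k$. Then $p(0)=z_b$, and $p(a_j)=\lambda_j^T\zeta_b^{(j)}$ by (1). From \eqref{eq:poly} we obtain $z_b^2\le4\|\zeta_b\|^2$, and hence $t_b<1/2$.

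Write $k=(b-1)M/2+m<T$ with $0\le m<M/2$. We show by induction that all gradients computed before step $k$ vanish on the auxiliary variables and on the blocks after $b$, and lie in $\mathcal K_m$ on block $b$. Suppose that this holds for $k$, and consider $v^k$.

By (2), the $b$th block of $v^k-v^0$ equals $y_b-y^0$. Thus $y_b\in\mathcal K_m$ and $t_b<1/2$. By (3), the gradient vanishes on the auxiliary variables, and each later block is within $\rho/4$ of $y^0$. For such a block, $E<2\rho^2$, $u<2\rho$, and $t<1/2$. Its summand in $H$ is therefore locally equal to the constant $4\rho^2$. On block $b$, the gradient is a linear combination of $y_b$ and $\bar A(y_b-y^0)$, so it lies in $\mathcal K_{m+1}$. This completes the induction.

We conclude that $t_N<1/2$ at $v^k$ for every $k<T$. Since $T=\Omega(\eps^{-5/2})$, the theorem follows from Lemma~\ref{lem:witness2}. \qed

\section{Conclusions}

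Although \eqref{bc} and \eqref{dss} have corresponding second-order points, they are not equally easy to solve. On the problem class considered here, and with polynomial bounds on $1/\theta$ and the radius, squaring the variables raises the complexity exponent from $2$ for projected gradient to $7/2$ for the best deterministic first-order span method. Neither Newton-type steps nor random directions, in the sense of Definition~\ref{def:span}, recover the exponent $2$. Methods that use the coordinates, such as diagonal scaling, are not subject to these bounds.

We have not determined the optimal exponent for randomized methods, which lies between $5/2$ and $7/2$. Our hard instances also have Hessians whose Lipschitz constants grow as $\eps\to0$, so the optimal exponent under a uniform bound on third derivatives remains open.

\begin{thebibliography}{99}
\bibitem{Ber} D.~P. Bertsekas, \emph{Nonlinear Programming}, 2nd ed., Athena Scientific, 1999.
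\bibitem{BMV} A.~Bhaya, H.~Mirandola, and C.~M. Verdun, \emph{Geodesic methods for constraint-preserving optimization via parametrization-induced geometry}, arXiv:2612.13456, 2026.
\bibitem{CDHS18} Y.~Carmon, J.~C. Duchi, O.~Hinder, and A.~Sidford, \emph{Accelerated methods for nonconvex optimization}, SIAM J. Optim., 28 (2018).
\bibitem{CDHS20} Y.~Carmon, J.~C. Duchi, O.~Hinder, and A.~Sidford, \emph{Lower bounds for finding stationary points I and II}, Math. Program., 184 (2020) and 185 (2021).
\bibitem{CMV} H.-H. Chou, J.~Maly, and C.~M. Verdun, \emph{Non-negative least squares via overparametrization}, arXiv:2207.08437, 2022.
\bibitem{DW} L.~Ding and S.~J. Wright, \emph{On squared-variable formulations}, arXiv:2310.01784, 2023.
\bibitem{Flett} T.~M. Flett, \emph{A mean value theorem}, Math. Gazette, 42 (1958).
\bibitem{GS} J.~Guan and A.~M.-C. So, \emph{On the hardness of deterministic second-order optimization of functions with Lipschitz gradients}, arXiv:2607.24120, 2026.
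\bibitem{HSS} O.~Hinder, A.~Sidford, and N.~Sohoni, \emph{Near-optimal methods for minimizing star-convex functions and beyond}, Conference on Learning Theory, 2020.
\bibitem{JNJ} C.~Jin, P.~Netrapalli, and M.~I. Jordan, \emph{Accelerated gradient descent escapes saddle points faster than gradient descent}, Conference on Learning Theory, 2018.
\bibitem{LKB} E.~Levin, J.~Kileel, and N.~Boumal, \emph{The effect of smooth parametrizations on nonconvex optimization landscapes}, arXiv:2207.03512, 2022.
\bibitem{LMY} Q.~Li, D.~McKenzie, and W.~Yin, \emph{From the simplex to the sphere: Faster constrained optimization using the Hadamard parametrization}, Inf. Inference, 12 (2023).
\bibitem{MQR} R.~I. McLachlan, G.~R.~W. Quispel, and N.~Robidoux, \emph{Geometric integration using discrete gradients}, Philos. Trans. Roy. Soc. A, 357 (1999).
\bibitem{Nes} Y.~Nesterov, \emph{Introductory Lectures on Convex Optimization}, Kluwer, 2004.
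\bibitem{ROW} C.~W. Royer, M.~O'Neill, and S.~J. Wright, \emph{A Newton-CG algorithm with complexity guarantees for smooth unconstrained optimization}, Math. Program., 180 (2020).
\end{thebibliography}

\end{document}
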